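\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\setlist{itemsep=0.2em, topsep=0.4em}

\title{Do a Forward-Looking Principal's Decisions\\ Reveal Its Reward?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent An optimal policy does not identify the reward when the state is observed. One-shot decisions under uncertainty can also fail to identify it, which leaves an AI to gather the wrong evidence. This paper shows that uncertainty and foresight together generically remove the problem. Take a discounted, partially observable Markov decision process with known dynamics, at least three states, and positive, invertible transition matrices. Among signal distributions with positive smooth densities, all but a negligible set have the following property, for every reward at once. Apart from objectives under which one action is always optimal, decisions on any open convex set of beliefs in which the principal must change action determine its discount factor and, up to scale and potential shaping, its reward from every action that it uses anywhere. A second theorem needs no genericity. It identifies stopping problems from the complete policy, with invertible transitions and any smooth full-support signal, when waiting separates all final actions and the policy does not turn on the odds of just two states. With two states or with weak signals, identification can fail.

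\bigskip
\noindent\textit{Keywords:} alignment, inverse reinforcement learning, identification, partial observability, value of information, optimal stopping.
\end{abstract}

\newpage

\section{Introduction}\label{sec:intro}

Can an AI recover what its principal wants by watching what the principal does? Two results suggest that it cannot. With finitely many observed states, an optimal policy restricts the reward only through finitely many inequalities, so the same policy is typically optimal for an open set of rewards \citep{ngrussell2000}. If the state is hidden and the principal chooses once, more is revealed, because the beliefs at which the choice changes supply equalities. \citet{gansholden2026} determine how much more. For generic payoffs, the actions fall into blocks, often divided by a cautious option such as deferring, and decisions leave a free scale on each block. An AI with the wrong scales copies every decision of its principal and may still seek the wrong evidence.

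The usual remedies add something to the record: noise of a known form, a second environment, or questions about actions that the principal would never take. This paper asks whether anything needs to be added when the state is hidden \emph{and} the task continues. That is the situation of most AI agents. What an agent does today determines what it will know tomorrow, so a principal who weighs two actions today is also weighing the decisions to which they may lead.

With at least three states and generic rich signals, in the sense made precise in Section~\ref{sec:model}, nothing needs to be added. The boundary between two actions is then curved, and its shape records the stakes of all the decisions that may follow. An arbitrarily small piece of one boundary determines the discount factor and, up to the unavoidable normalizations, the reward from every action in use. This includes actions that never appear in the record.

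\subsection{An example}\label{sec:example}

A machine is sound, worn or cracked, with probabilities $q_1$, $q_2$ and $q_3$. Its owner can run it, replace it or wait. Waiting pays zero. Running pays $(1,-2,-9)$ in the three states, replacing pays $s\,(-9,-2,1)$ for some $s>0$, and either ends the task.

Suppose first that the owner chooses once. She runs the machine if $q_1>2q_2+9q_3$, replaces it if $q_3>9q_1+2q_2$, and waits otherwise. The two conditions never hold together, and neither involves $s$. This is the gap that Gans and Holden describe. Waiting stands between the other two actions and hides how their stakes compare.

Now let a day of waiting show whether the machine is sound, after which the owner chooses again, with discount factor $1/2$. If it is sound she runs it. If it is not, she replaces it when $q_3>2q_2$ and otherwise leaves it idle. Waiting is therefore worth $\frac12[q_1+s(q_3-2q_2)^+]$, and running at once is optimal when
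\[
q_1\ \geq\ 4q_2+18q_3+s\,(q_3-2q_2)^+ .
\]
The boundary between running and waiting now bends, and the size of the bend is $s$. Owners with $s=1$ and $s=3$ agree about running wherever $q_3\leq 2q_2$, but at the belief $(20/21,0,1/21)$ the first runs the machine and the second waits. The stakes of replacement can be read from beliefs at which nobody would replace.

The bend appears where indifference today coincides with indifference tomorrow. This takes three states, since with two the boundary is a point and has no shape. It also takes a signal that can carry the belief from one boundary to the other. The example uses a single coarse signal to keep the arithmetic short. In the theorems, signals can lead to any belief.

\subsection{Results}\label{sec:results}

Theorem~\ref{thm:main} covers discounted partially observable problems with at least three states, any finite number of actions, and any positive, invertible transition matrices. Among signal distributions with positive, twice continuously differentiable densities, it excludes a set that is small in both a topological and a measure-theoretic sense. In every remaining environment, every principal is identified in the sense above by its decisions on any open convex set of beliefs in which it must change action. The only competing explanations set aside are the trivial ones, under which some action is optimal at all beliefs. No genericity is asked of the principal's reward or of its competitors.

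Theorem~\ref{thm:stop} dispenses with genericity in the case that is least favorable for one-shot decisions. A single cautious action yields a signal and separates every pair of the other actions, which end the task. With an invertible transition matrix and any smooth signal of full support, the complete policy identifies the reward and the discount factor, unless the policy turns on the odds of just two states. This covers fixed states and nondegenerate Gaussian signals.

Proposition~\ref{prop:limits} shows that Theorem~\ref{thm:main} can fail with two states, with a state that never changes, with weak signals, or in exceptional environments. Proposition~\ref{prop:design} draws the consequences for alignment. Under the conditions of Theorem~\ref{thm:main}, a fitted AI ranks all evidence as its principal does. Among the actions in use it continues to act correctly when its signals change. One infinitely long demonstration is a sufficient record.

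\subsection{Related literature}\label{sec:lit}

The closest paper is \citet{gansholden2026}. The question, the record of decisions at known beliefs, and the idea of attaching a scale to each boundary between actions all come from there. They build on the best-response equivalence of \citet{morrisui2004}. Their supplement shows that choices among experiments, added to a complete record of one-shot decisions, fix the scales under a spanning condition. It also computes how given scales value sequential plans. \citet{whitmeyer2024} recovers a static problem from rankings and relative values of experiments, and \citet{laidlawrussell2021} show that uncertainty helps in learning the loss behind a binary decision. Here neither one-shot decisions nor values of experiments are observed, and the value of each action contains an unknown solution of a Bellman equation.

In inverse reinforcement learning, potential shaping is the basic ambiguity \citep{ng1999}, and optimal policies leave much more than that open \citep{ngrussell2000,skalse2023}. Positive results use entropy-regularized behavior or several environments \citep{amin2017,cao2021,rolland2022}. For hidden states, \citet{choikim2011} give algorithms that select among the rewards consistent with a policy, and \citet{pattanayak2023} obtain set-valued estimates for stopping problems observed in several environments. \citet{batra2026} studies the converse problem of recovering transitions from optimal actions. In dynamic discrete choice, the discount factor is not identified without further restrictions \citep{magnacthesmar2002,abbringdaljord2020}. The restriction that does the work here is expected utility itself, which makes the current reward linear in the belief. I am not aware of an earlier point-identification theorem for general partially observable problems that uses one noiseless policy in one environment.

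Several tools are borrowed. Convexity of the value function is classical \citep{smallwoodsondik1973}. The plan of defeating a finite-dimensional family of coincidences with a larger number of independent perturbations comes from embedding theorems \citep{sauer1991,sontag2002}. Lemma~\ref{lem:kinks} uses the fact that nonnegative matrices do not expand relative changes \citep{birkhoff1957}, and Lemma~\ref{lem:probes} uses an elementary form of the closure-of-translates argument of \citet{wiener1932}.

\section{Model}\label{sec:model}

There are $n$ hidden states and a finite set $A$ of at least two actions. Beliefs are row vectors in the simplex $\Delta$, whose interior is $\Delta^\circ$. For vectors, $x\circ y$ and $x/y$ are taken componentwise, and $|x|=\sum_i|x_i|$. Functions of beliefs are extended to $\R^n_+$ so as to be homogeneous of degree one.

\paragraph{The environment.} After action $a$, the state moves according to a stochastic matrix $T_a$, and the principal sees a signal about the new state. It learns only from these signals. Following \citet{blackwell1953}, we name each signal by its normalized vector of likelihoods $\ell\in\Delta$. The signal distribution is then a measure $\nu_a$ on $\Delta$ with $\int\ell\,d\nu_a=\one$, and the law of the signal in state $i$ is $\ell_i\,d\nu_a(\ell)$. From belief $q$, the signal $\ell$ leads to the belief proportional to $(qT_a)\circ\ell$. The expected value tomorrow of a function $U$ of beliefs is
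\[
P_aU(x)=\int_\Delta U\bigl((xT_a)\circ\ell\bigr)\,d\nu_a(\ell).
\]
The designer of the AI knows the environment.

\paragraph{Objectives.} An \emph{objective} $\theta=(r,\gamma)$ consists of a reward vector $r_a\in\R^n$ for each action and a discount factor $\gamma\in(0,1)$. Its value function and action values solve
\begin{equation}\label{eq:bellman}
V=\max_{a\in A}Q_a,\qquad Q_a(x)=x\cdot r_a+\gamma P_aV(x).
\end{equation}
Action $a$ is optimal at $q$ if $Q_a(q)=V(q)$. It is \emph{in use} if it is optimal on some nonempty open set of beliefs. The objective is \emph{trivial} if one action is optimal at every belief. The value of an extra experiment, observed before acting, is the expected increase in $V$ that it brings. We write $\theta$ for the principal's objective and $\theta'$ for the AI's, and mark the functions belonging to $\theta'$ with a prime.

Two objectives are \emph{equivalent} if they have the same discount factor, the same actions in use, and
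\begin{equation}\label{eq:equiv}
V'(x)=\lambda V(x)+x\cdot\beta,\qquad r'_a=\lambda r_a+\beta-\gamma T_a\beta\quad\text{for every action $a$ in use,}
\end{equation}
for some $\lambda>0$ and $\beta\in\R^n$. The number $\lambda$ changes units and $\beta$ is potential shaping. Neither affects a decision. Lowering the reward of an action that is never optimal affects none either.

\paragraph{Records.} A \emph{range} is a nonempty, convex, relatively open set $O\subseteq\Delta^\circ$. The principal \emph{switches} on $O$ if no action is optimal for it throughout $O$. An objective \emph{fits} the principal's decisions on $O$ if, at each belief in $O$, some action is optimal for both. The zero reward fits any decisions, which is why trivial objectives must be set aside. Gans and Holden call an AI aligned if all its optimal actions are optimal for the principal. An AI that is aligned on a range where the principal switches both fits and is nontrivial.

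\paragraph{Generic signals.} Let $d\ell$ be the uniform probability on $\Delta$. Let $\Phi$ be the set of profiles $\varphi=(\varphi_a)_{a\in A}$ of strictly positive functions in $C^2(\Delta)$ with $\int\ell\,\varphi_a(\ell)\,d\ell=\one$. Each profile gives signal distributions $d\nu_a=\varphi_a\,d\ell$. The set $\Phi$ is open in a closed affine subspace of the separable Banach space $C^2(\Delta)^A$.

Call a closed subset of this affine space \emph{thin} if, for some finite-dimensional space $E$ of directions, it meets every translate of $E$ in a set of Lebesgue measure zero. A set is \emph{negligible} if countably many thin sets cover it. A thin set has empty interior, so a negligible set is meager and its complement is dense. A negligible set is also shy, which is the infinite-dimensional counterpart of having measure zero \citep{hunt1992}.

\section{What forward-looking decisions reveal}\label{sec:main}

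\begin{assumption}\label{ass:main}
There are $n\geq3$ states, and every transition matrix $T_a$ is invertible and has strictly positive entries.
\end{assumption}

\noindent The state may be as persistent as one likes, short of being fixed. The matrices may also be the same for all actions, in which case actions differ only in what they pay and what they reveal.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:main} hold. There is a negligible set $\mathcal N\subset\Phi$, depending only on the transition matrices, such that the following holds for every $\varphi\in\Phi\setminus\mathcal N$. Let the principal have any objective $\theta$, and let $O$ be any range on which it switches. Then every nontrivial objective that fits the principal's decisions on $O$ is equivalent to $\theta$. The two objectives have the same unique optimal action on a dense open subset of $\Delta$.
\end{theorem}

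\noindent The exceptional set is chosen before the reward and before the range. Rewards with separating actions, additive structure or exact ties are all covered, as is any positive discount factor.

The proof has two parts. The first concerns kinks. Where the principal passes from $a$ to $b$ at a nonzero rate, $V$ has a kink. An objective that switches at the same place has a kink that is some multiple $\lambda$ of the principal's, so $V'-\lambda V$ has no kink there. If the two objectives share their policy and their discount factor, this difference cannot be smooth everywhere unless it is linear. All its curvature would be inherited from tomorrow, and discounting shrinks inherited curvature (Lemma~\ref{lem:kinks}). Any real disagreement must therefore leave a kink somewhere.

The second part shows that such a kink can be seen from any boundary. Make the signal after $a$ slightly more informative, by splitting a likelihood vector that carries a chosen point of the observed boundary onto the kink. The two objectives value this information differently, so their boundaries move apart at that point. The change also alters both value functions and hence all continuation values. Its direct effect, however, is concentrated on a set of beliefs of small volume, and this makes the feedback small (Lemma~\ref{lem:feedback}). With three or more states the boundary has infinitely many points, and arbitrarily many of them can be moved independently. Finitely many reward parameters cannot compensate for all of these movements. The same method shows that switches generically occur at nonzero rates and that agreement on $O$ spreads to the rest of the simplex.

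\section{When caution brings evidence}\label{sec:stop}

Theorem~\ref{thm:main} does not certify any particular signal distribution. For stopping problems one can do so. Let one action $c$, waiting, continue the task as in \eqref{eq:bellman}. Let every other action $b$ be \emph{final}, so that $Q_b(x)=x\cdot r_b$. Equivalence is defined by \eqref{eq:equiv} with $T_b=0$ for final actions.

\begin{theorem}\label{thm:stop}
In a stopping problem, let $T_c$ be invertible, and let the signal have a density in $C^2(\Delta)$ that is positive on $\Delta^\circ$. Suppose that the principal's decisions on $\Delta^\circ$ satisfy the following conditions.
\begin{enumerate}[label=(\roman*)]
\item Each action is the only optimal action at some belief.
\item No two final actions are optimal at the same belief.
\item There is no pair of states $i,j$ such that the set of optimal final actions depends only on $q_i/q_j$.
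\end{enumerate}
Then every objective with the same optimal actions as the principal at every belief in $\Delta^\circ$ is equivalent to the principal's.
\end{theorem}

\noindent The matrix $T_c$ may be the identity. The signal may be Gaussian, with a common nonsingular covariance and affinely independent means, since its density on $\Delta$ is then smooth and vanishes to infinite order at the boundary. The cost of waiting is unknown and may depend on the state. All three conditions can be checked from the record, and the third implies $n\geq3$.

Condition (ii) says that caution separates every pair of final actions. For a one-shot choice, this gives each final action a scale of its own. When caution brings evidence, the scales are tied together by a maximum principle. Intuitively, a stopping boundary curves only because of the stakes at boundaries that may be reached later. The AI's scale at any point of it must then be an average of its scales elsewhere, and a scale that is everywhere such an average is constant.

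\section{Where the gap remains}\label{sec:limits}

Call two objectives \emph{confounded} if they have the same optimal actions at every belief, are nontrivial, and are not equivalent. In the next result all actions continue the task.

\begin{proposition}\label{prop:limits}
Let there be three actions. In each of the following cases there are confounded objectives with a common discount factor.
\begin{enumerate}[label=(\alph*)]
\item There are two states, with any transitions and signals.
\item There are $n\geq3$ states and every $T_a$ is the identity, with any signals.
\item There are three states, and all actions have the same transition matrix and the same signal distribution.
\item There are three states, and the rows of every $T_a$ and the support of every $\nu_a$ lie close enough to the uniform vector.
\end{enumerate}
\end{proposition}

\noindent Case (c) is the one-shot problem repeated, since today's action has no effect on tomorrow. It shows that the set $\mathcal N$ in Theorem~\ref{thm:main} can be nonempty. Case (d) is robust to small changes in the transitions and in the weak signals. When no signal can take the principal out of the region of caution, the future adds nothing and the blocks of Gans and Holden survive.

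\section{What this means for designers}\label{sec:design}

\begin{proposition}\label{prop:design}
Let Assumption~\ref{ass:main} hold, let $\varphi\in\Phi\setminus\mathcal N$, and let the principal's objective $\theta$ be nontrivial. In (a) and (b), let $\theta'$ be nontrivial and fit the principal's decisions on a range where the principal switches.
\begin{enumerate}[label=(\alph*)]
\item There is $\lambda>0$ such that $\theta'$ values every extra experiment, at every belief, at $\lambda$ times the principal's value.
\item Keep the transitions, replace the signals by arbitrary ones, and make any nonempty set of the actions in use available. The two objectives then have the same optimal actions at every belief.
\item Let the principal act optimally forever from a known initial belief, and record its actions and signals. With probability one, every nontrivial objective under which all the recorded actions are optimal is equivalent to $\theta$.
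\end{enumerate}
\end{proposition}

\noindent Parts (a) and (b) rule out, in these environments, three failures that can follow training on one-shot decisions. The AI does not misrank costless evidence, it does not begin to err when its sensors improve, and it does not err when the cautious action is withdrawn. Part (c) says that the record can be an ordinary demonstration. The results thus favor recording the principal at work on the continuing task, where its choices affect what it will learn, over asking it to label isolated cases.

Three things remain unidentified. The first is the unit $\lambda$, which matters if evidence has a price that is not part of the reward. The second is the shaping term, which matters if the transitions change. The third is the reward from actions not in use, which better signals might make attractive.

\section{Conclusion}\label{sec:conclusion}

A forward-looking principal compares the stakes of different decisions whenever it acts, because its action determines which decisions it may face next. With at least three hidden states, positive invertible transitions and generic smooth signals of full support, those comparisons reveal its discount factor and its reward from the actions it uses, up to scale and shaping.

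These are identification results. They assume an optimizing principal and a known environment, and they give no rate of learning. Recovery should be expected to be difficult near the cases of Proposition~\ref{prop:limits}, or when the principal is very impatient. Quantifying that difficulty is open. So is an exact description of what is revealed when there are only finitely many signals.

\appendix
\section{Proofs}\label{app:proofs}

\paragraph{Notation.} Let $X=(0,\infty)^n$, $\|U\|=\sup_\Delta|U|$, $\|U\|_1=\int_\Delta|U|\,d\ell$ and $F_{ab}=Q_a-Q_b$. For a set $I$ of states, $y_I$ is $y$ with its other coordinates set to zero. If $U$ is a difference of convex functions and $x\in X$, let
\[
JU(x;v)=\lim_{\delta\downarrow0}\frac{U(x+\delta v)+U(x-\delta v)-2U(x)}{\delta}
\]
be the jump in its slope in direction $v$. A \emph{kink} is a pair $(x,v)$ with $JU(x;v)\neq0$, and it is \emph{convex} if the jump is positive. Finally, let $\rho(x,v)=|x|\max_i(v_i/x_i)^2$.

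\paragraph{Three facts.} \emph{Fact 1.} The operator $P_a$ is positive, fixes the function $|x|$, sends $x\cdot\beta$ to $x\cdot T_a\beta$, and preserves convexity and Lipschitz constants in the norm $|\cdot|$. By the contraction mapping theorem, $V$ is convex and Lipschitz, and it depends continuously on $(\varphi,\theta)$ in the norm $\|\cdot\|$. In the model \eqref{eq:bellman}, $V$ is linear exactly when $\theta$ is trivial. Indeed, the value of always taking one action is linear. Conversely, if $V$ is linear then so is every $Q_a$, and one of them agrees with $V$ on an open set and hence everywhere.

\emph{Fact 2.} For a density $\varphi\in C^2(\Delta)$ and $w\in X$, the substitution $y=w\circ\ell/|w\circ\ell|$ gives
\begin{equation}\label{eq:change}
\int U(z\circ w\circ\ell)\,\varphi(\ell)\,d\ell=\int U(z\circ y)\,\varphi^w(y)\,dy,\qquad
\varphi^w(y)=\frac{\varphi\bigl((y/w)/|y/w|\bigr)}{|y/w|^{\,n+1}\prod_iw_i}.
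\end{equation}
The function $\varphi^w(y)$ is $C^2$ on $X\times\Delta$. An invertible stochastic matrix $T$ maps $X$ into $X$, and
\begin{equation}\label{eq:nonexp}
\max_j\frac{|(vT)_j|}{(xT)_j}\leq\max_i\frac{|v_i|}{x_i}.
\end{equation}
Take $z=xT_a$ and $w=\one+t\,(vT_a)/z$ in \eqref{eq:change}. It follows that, for continuous $U$, the function $P_aU$ is $C^2$ on $X$, with
\begin{equation}\label{eq:smooth}
|\partial_v^2P_aU(x)|\leq C\,\|U\|\,\rho(x,v).
\end{equation}
Under Assumption~\ref{ass:main}, $\Delta T_a$ is a compact subset of $X$. Taking $z=\one$ and $w=qT_a$ shows that tomorrow's belief has density $\varphi_a^{qT_a}$. For $\varphi\in\Phi$ this density is bounded above and away from zero, uniformly in $q$. In particular $\|P_aU\|\leq C\|U\|_1$, where $C$ depends only on $T_a$ and $\sup\varphi_a$. The same formula shows that $Q_a$ depends continuously on $(\varphi,\theta)$ as an element of $C^2(\Delta)$.

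\emph{Fact 3.} Let $U$ be convex and continuous, and let $\varphi_a>0$ on $\Delta^\circ$. If $P_aU$ is affine on a convex set $S$, then $U$ is affine on $(ST_a)\circ\ell$ for every $\ell\in X$. This holds because the gap in Jensen's inequality is nonnegative, is continuous in $\ell$, and integrates to zero. Also, the directions along which $U$ is affine near a point $y\in X$ form a linear subspace. To see this, subtract a supporting affine function at $y$ and note that the zero set of the remainder is convex.

\subsection*{Curvature comes from kinks}

\begin{lemma}\label{lem:kinks}
Let every continuing action have an invertible transition matrix and a density in $C^2(\Delta)$. Let $\gamma\in(0,1)$, and let $U$ be a difference of continuous convex functions of beliefs. Suppose there are finitely many functions, each either linear or of the form $\gamma P_aU+h$ with $h$ convex and $C^2$ on $X$, such that $U$ agrees with one of them at each point of $X$. If every kink of $U$ is convex, then $U$ is convex.
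\end{lemma}

\begin{proof}
For a continuous function $f$, let $[f]$ be the least $K\in[0,\infty]$ such that, along every segment $x_t=x+tv$ in $X$,
\[
\frac{d^2}{dt^2}f(x_t)\geq-K\rho(x_t,v)
\]
in the sense of distributions. By \eqref{eq:smooth}, $M=\max_a[P_aU]$ is finite. By \eqref{eq:nonexp},
\[
\int\rho\bigl((xT_a)\circ\ell,(vT_a)\circ\ell\bigr)\,d\nu_a(\ell)\leq\rho(x,v),
\]
so $M\leq[U]$.

We show that $[U]\leq\gamma M$. Fix a segment and $K>\gamma M$, and choose $k$ with $k''(t)=K\rho(x_t,v)$. At each $t$, the function $u(t)=U(x_t)+k(t)$ agrees with one of finitely many strictly convex $C^2$ functions. Suppose that $u$ is not convex. After subtracting an affine function from $u$ and from these functions, $u$ has an interior local maximum at some $t_0$. Its slope cannot jump down there, so both one-sided derivatives are zero. One of the strictly convex functions agrees with $u$ along a sequence $t_j\downarrow t_0$. It therefore agrees with $u$ at $t_0$ and has derivative zero there. This gives $u(t_j)>u(t_0)$, a contradiction.

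Hence $[U]$ is finite and $[U]\leq\gamma[U]$, so $[U]=0$.
\end{proof}

\subsection*{Perturbing the signals}

Assumption~\ref{ass:main} holds from here through the proof of Theorem~\ref{thm:main}, and $\varphi\in\Phi$.

\begin{lemma}\label{lem:edges}
If $\theta$ is nontrivial, then $V$ is not linear on any edge of $\Delta$.
\end{lemma}

\begin{proof}
Say that $V$ \emph{splits} over a partition of the states if $V(y)=\sum_IV(y_I)$ for all $y$, where $I$ runs over the cells. If $V$ splits over two partitions, it splits over their common refinement. Let $\Pi$ be the finest partition over which it splits.

\emph{Step 1.} Suppose that $V$ is affine and equal to $Q_a$ on a segment $\{x+tv:|t|<\delta\}$ in $\R^n_+\setminus\{0\}$. We claim that $h=(vT_a)/(xT_a)$ is constant on each cell of $\Pi$. By Fact~3, the vectors $k$ such that $V$ is affine near $y$ in direction $y\circ k$, for every $y\in X$, form a subspace $H$. It contains $\one$ by homogeneity. Applying Fact~3 with $\ell=y/((x+tv)T_a)$ shows that it contains $h/(\one+th)$ for all small $t$. Differentiating at $t=0$, it contains every power of $h$, and hence the indicator of each level set $I$ of $h$. So $t\mapsto V(ty_I+y_{I^c})$ is affine on $(0,\infty)$. Its slope is $V(y_I)$ and its intercept is $V(y_{I^c})$. Thus $V$ splits over the level sets of $h$, which proves the claim.

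\emph{Step 2.} Let $V$ be linear on an edge. Some action is optimal on a subsegment. The corresponding $h$ is not constant, because $T_a$ is invertible, so $\Pi$ has at least two cells. Let $I$ be one of them, and take an open box in $X$ on which some action $a$ is optimal. At each $y$ in the box, $V$ is affine in direction $y_I$. By Step~1, for states $j$ and $k$ in a common cell,
\[
\frac{(y_IT_a)_j}{(y_IT_a)_k}=\frac{(y_{I^c}T_a)_j}{(y_{I^c}T_a)_k}.
\]
The two sides depend on disjoint sets of variables, so both are constant on the box. Columns $j$ and $k$ of $T_a$ are then proportional, which forces $j=k$. All cells are singletons, so $V$ is linear and $\theta$ is trivial.
\end{proof}

Call $\psi\in C^2(\Delta)$ a \emph{perturbation} if $\int\ell\,\psi(\ell)\,d\ell=0$. Given the action $e$ whose signal is to be perturbed, write
\[
W_\psi U(x)=\int U\bigl((xT_e)\circ\ell\bigr)\,\psi(\ell)\,d\ell .
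\]
A \emph{probe} is a finitely supported signed measure $\mu$ on $\R^n_+\setminus\{0\}$ with $\int\ell\,d\mu=0$, and $W_\mu U$ is defined in the same way.

Every probe is a limit of perturbations, in the sense that $W_\psi U\to W_\mu U$ uniformly on $\Delta$ for every continuous $U$. Indeed, by homogeneity we may move the atoms to $\Delta$ after reweighting, and the resulting measure has zero mass and zero first moments. Contracting it slightly toward the barycenter and convolving with a narrow smooth bump preserves both properties.

\begin{lemma}\label{lem:probes}
Let $\theta$ be nontrivial, $e\in A$ and $N\geq1$. Every infinite set of beliefs contains points $x_1,\dots,x_N$ with the following property. For each $\eta>0$ there are perturbations $\psi_1,\dots,\psi_N$ such that
\[
\bigl|W_{\psi_i}V(x_j)-\one\{i=j\}\bigr|<\eta\quad\text{and}\quad\|W_{\psi_i}V\|_1<\eta\qquad\text{for all }i,j.
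\]
\end{lemma}

\begin{proof}
Write $z=xT_e$. The ratios of the coordinates of $z$ determine the belief $x$, so one of them takes infinitely many values on the given set. Say it is $z_1/z_2$. Choose the $x_j$ so that $u=\log(z_1/z_2)$ takes distinct values at them. As $x$ ranges over $\Delta$, $u$ ranges over a compact interval $S$.

Define
\[
k(u)=V(e^{u/2},e^{-u/2},0,\dots,0)-V(e^{u/2},0,\dots,0)-V(0,e^{-u/2},0,\dots,0).
\]
Since $V$ is Lipschitz, $|k(u)|\leq Ce^{-|u|/2}$. By Lemma~\ref{lem:edges}, $k$ is not identically zero. Consider the probe with mass $1$ at $(e^{t/2},e^{-t/2},0,\dots,0)$ and mass $-1$ at each of $(e^{t/2},0,\dots,0)$ and $(0,e^{-t/2},0,\dots,0)$. It has $W_\mu V(x)=\sqrt{z_1z_2}\,k(u+t)$.

The translates of $k$ span a dense subspace of $C(S)$. For suppose that a finite signed measure on $S$ annihilates them all. Its Fourier transform then vanishes on an interval, because the transform of $k$ is continuous and not identically zero. The transform of the measure is entire, so the measure is zero.

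Thus $\sqrt{z_1z_2}\,f(u)$ is a uniform limit of functions $W_\psi V$, for every continuous $f$. Take $f$ to be a narrow bump at the value of $u$ at $x_i$, with height chosen so that the product equals one at $x_i$. The level sets of $u$ in $\Delta$ are null, so the $L^1$ norm tends to zero with the width of the bump.
\end{proof}

\begin{lemma}\label{lem:feedback}
Let $\varphi,\tilde\varphi\in\Phi$ differ only in that $\tilde\varphi_e=\varphi_e+\psi$. Let $V,Q_a$ belong to $(\varphi,\theta)$ and $\tilde V,\tilde Q_a$ to $(\tilde\varphi,\tilde\theta)$. Then, for every action $a$,
\[
\bigl\|\tilde Q_a-Q_a-\one\{a=e\}\,\gamma\,W_\psi V\bigr\|\leq C\bigl(|\tilde\theta-\theta|+\|W_\psi V\|_1\bigr).
\]
The constant is uniform when densities and rewards are bounded and discount factors are bounded away from one.
\end{lemma}

\begin{proof}
Let $d=|\tilde\theta-\theta|$ and $R=\max_a\|\tilde P_a|\tilde V-V|\,\|$. We have
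\[
\tilde Q_a-Q_a=x\cdot(\tilde r_a-r_a)+(\tilde\gamma-\gamma)\tilde P_a\tilde V+\gamma\tilde P_a(\tilde V-V)+\one\{a=e\}\,\gamma\,W_\psi V ,
\]
so the norm in the statement is at most $Cd+\gamma R$. Taking maxima over actions gives $|\tilde V-V|\leq Cd+\gamma R+|W_\psi V|$ on $\Delta$. Applying $\tilde P_a$ and Fact~2 gives $R\leq Cd+\gamma R+C\|W_\psi V\|_1$. Solving for $R$ completes the proof.
\end{proof}

\subsection*{Three generic properties}

A line is \emph{rational} if it passes through two beliefs with rational coordinates. A \emph{patch with direction $v$}, where $v$ is a nonzero rational vector whose coordinates sum to zero, is a nonempty $C^2$ hypersurface of $\Delta^\circ$ that is nowhere tangent to $v$. Rational lines with direction $v$ meet a patch in a dense subset. This subset is infinite because $n\geq3$.

\begin{lemma}\label{lem:generic}
Outside a negligible set of $\varphi\in\Phi$, the following hold for all nontrivial $\theta$ and $\theta'$, all pairs $a\neq b$ and $a'\neq b'$, and all actions $e$. Write $F=F_{ab}$ and $F'=F'_{a'b'}$.
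\begin{enumerate}[label=(\alph*)]
\item Only finitely many points of $\Delta^\circ$ are multiple zeros of the restriction of $F$ to some rational line.
\item If $F$ vanishes on a patch, and $\zeta\neq0$ has coordinates that sum to zero, then $\zeta\cdot\log(xT_e)$ is not constant on the patch.
\item Let $F$ and $F'$ vanish on a patch $\Sigma$ with direction $v$, on which $\partial_vF\neq0$. Put $\lambda(x)=\partial_vF'(x)/\partial_vF(x)$, $\sigma=\one\{e=a\}-\one\{e=b\}$ and $\sigma'=\one\{e=a'\}-\one\{e=b'\}$. Then, for every $x\in\Sigma$, the function
\[
U_x=\sigma'\gamma'V'-\lambda(x)\,\sigma\gamma V
\]
has no kinks.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The common argument.} An objective has $p=n|A|+1$ parameters. Let $N=4p+1$. In each part we consider tuples $(\varphi,\pi,x_1,\dots,x_N)$. Here $\pi$ is a parameter vector of dimension at most $2p$, and each $x_j\in\Delta^\circ$ lies on a prescribed rational line with direction $v_j$. We impose equations that are continuous in the tuple. There are countably many choices of lines and actions, so we may fix one.

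For two solutions of the equations, write $d=|\tilde\pi-\pi|$ and $\tilde x_j=x_j+\tau_jv_j$. Call a solution \emph{regular} if it has a neighborhood, an action, linearly independent perturbations $\psi_1,\dots,\psi_N$ and a constant $C$ with the following property. Whenever the profiles of two solutions in the neighborhood differ only by $\sum_i\xi_i\psi_i$ in the density of that action,
\begin{equation}\label{eq:cone}
|\xi|\leq C\bigl(d+|\tau|^2\bigr).
\end{equation}

The profiles of regular solutions form a negligible set. To see this, shrink the neighborhood to the product of a closed ball in $\Phi$ and a compact neighborhood of $(\pi,x_1,\dots,x_N)$. The profiles of all solutions in this product form a closed set. Fix a translate of the span of the $\psi_i$. Divide the values of $\pi$ into cubes of side $\varepsilon$ and the positions on each line into intervals of length $\sqrt\varepsilon$. By \eqref{eq:cone}, the part of the closed set in the translate is covered by $O(\varepsilon^{-2p-N/2})$ sets of diameter $O(\varepsilon)$. Its $N$-dimensional measure is $O(\varepsilon^{N/2-2p})=O(\varepsilon^{1/2})$, and so is zero. The closed set is therefore thin. By separability, countably many of these neighborhoods cover all regular solutions.

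It remains to show that each violation yields a regular solution. In each case we first fix a neighborhood on which the constant in Lemma~\ref{lem:feedback} is uniform and the discount factors are bounded away from zero. We then choose $\eta$ small, next choose the perturbations, and finally shrink the neighborhood so that the strict inequalities defining them hold throughout it.

\emph{Part (a).} Take $\pi=\theta$ and the equations $F(x_j)=\partial_{v_j}F(x_j)=0$. If (a) fails, choose the $x_j$ and $\psi_i$ by Lemma~\ref{lem:probes}, applied to the infinite set of multiple zeros and to the action $a$. For two nearby solutions, Lemma~\ref{lem:feedback} gives
\begin{equation}\label{eq:single}
0=\tilde F(\tilde x_j)=F(\tilde x_j)+\gamma\xi_j+O(\eta|\xi|+d),
\end{equation}
with a constant that does not depend on $\eta$. Since $x_j$ is a multiple zero, $F(\tilde x_j)=O(\tau_j^2)$. For small $\eta$ this gives \eqref{eq:cone}. The $\psi_i$ are independent because the matrix $(W_{\psi_i}V(x_j))$ is close to the identity.

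\emph{Part (b).} Take $\pi=(\theta,\zeta,\kappa)$, let $g(x)=\zeta\cdot\log(xT_e)-\kappa$, and impose $F(x_j)=g(x_j)=0$. Suppose that $F$ and $g$ vanish on a patch with direction $v$. The gradient of $g$ in $\R^n$ is nonzero because $T_e$ is invertible. It is orthogonal to $x$, so it is not a multiple of $\one$, and $g$ has a nonzero differential on $\Delta^\circ$. Hence $\partial_vg\neq0$ on the patch. Apply Lemma~\ref{lem:probes}, with the action $a$, to the points where the patch meets rational lines with direction $v$. For two nearby solutions, the equations for $g$ give $|\tau|=O(d)$, so $F(\tilde x_j)=O(d)$. Now \eqref{eq:single} gives \eqref{eq:cone}.

\emph{Part (c).} We may assume that $\varphi$ satisfies (b). Take $\pi=(\theta,\theta')$ and the equations $F(x_j)=F'(x_j)=0$. Suppose that $JU_{x_0}(y;k)\neq0$ for some $x_0\in\Sigma$, $y\in X$ and direction $k$. Shrink $\Sigma$ around $x_0$ so that $\lambda$ is bounded and $|JU_x(y;k)|\geq m>0$ for all $x\in\Sigma$.

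\emph{Step 1: choosing the points.} For $x_1,\dots,x_N\in\Sigma$ put $z_j=x_jT_e$, and define matrices
\[
H_{ji}=JV\bigl(y\circ z_j/z_i;\ k\circ z_j/z_i\bigr),\qquad H'_{ji}=JV'\bigl(y\circ z_j/z_i;\ k\circ z_j/z_i\bigr),
\]
and $B_{ji}=\sigma'\gamma'H'_{ji}-\lambda(x_j)\sigma\gamma H_{ji}$. Then $|B_{jj}|\geq m$. We make the other entries small.

For $\varepsilon>0$, let $K_\varepsilon$ be the set of points of $X$ at which the subdifferentials satisfy $\diam\partial V+\diam\partial V'\geq\varepsilon$. It is a relatively closed cone. It is null, and hence nowhere dense, because convex functions are differentiable almost everywhere. If $y\circ z_j/z_i\notin K_\varepsilon$, then $|B_{ji}|\leq C\varepsilon$, with $C$ independent of the points.

The map $x\mapsto\log(xT_e)$ is a diffeomorphism from $\Delta^\circ$ onto an open subset of $\R^n/\R\one$. Let $Z$ be the image of $\Sigma$. The difference map $Z\times Z\to\R^n/\R\one$ is a submersion at each pair of points whose tangent hyperplanes are not parallel. Such pairs form an open set. They are dense, since otherwise an open piece of $Z$ would lie in a hyperplane, contrary to (b). A submersion is an open map, so the pairs with $y\circ z_j/z_i\in K_\varepsilon$ form a closed nowhere dense set.

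Consequently, on a dense open subset of $\Sigma^N$, all off-diagonal entries of $B$ are at most $C\varepsilon$ in absolute value. Take $\varepsilon<m/(NC)$, and choose a tuple in this set whose points lie on rational lines with direction $v$. Then $B$ is strictly diagonally dominant and so invertible.

\emph{Step 2: choosing the perturbations.} Let $\mu_i^\delta$ be the probe with mass $1/\delta$ at each of $(y\pm\delta k)/z_i$ and mass $-2/\delta$ at $y/z_i$. Since $V$ is Lipschitz, the functions $W_{\mu_i^\delta}V$ are bounded uniformly in $\delta$. As $\delta\downarrow0$ they converge at each $x$ to
\[
JV\bigl(y\circ(xT_e)/z_i;\ k\circ(xT_e)/z_i\bigr).
\]
This limit equals $H_{ji}$ at $x_j$. It is zero for almost every $x$, because $T_e$ is invertible. The same holds for $V'$. By dominated convergence and the approximation of probes, for each $\eta>0$ there are perturbations $\psi_i$ with
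\[
|W_{\psi_i}V(x_j)-H_{ji}|<\eta,\quad|W_{\psi_i}V'(x_j)-H'_{ji}|<\eta,\quad\|W_{\psi_i}V\|_1+\|W_{\psi_i}V'\|_1<\eta .
\]
They are linearly independent for small $\eta$, because $(W_{\psi_i}U_{x_j}(x_j))$ is close to $B$.

\emph{Step 3: the estimate.} Let $D$ and $D'$ be the diagonal matrices with entries $\partial_vF(x_j)$ and $\partial_vF'(x_j)$ at the chosen solution. Take two solutions in a small enough neighborhood whose profiles differ by $\sum_i\xi_i\psi_i$ in the density of $e$. Subtract their equations, and apply Lemma~\ref{lem:feedback} and the mean value theorem. This gives
\[
\begin{pmatrix}D&\sigma\gamma H\\ D'&\sigma'\gamma'H'\end{pmatrix}\begin{pmatrix}\tau\\ \xi\end{pmatrix}=O\bigl(\eta|\tau|+\eta|\xi|+d\bigr).
\]
Neither the matrix nor the constant depends on $\eta$. The matrix is invertible, because $D$ is invertible and its Schur complement is $B$. For small $\eta$ we obtain $|\tau|+|\xi|\leq Cd$, which implies \eqref{eq:cone}.
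\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

Let $\mathcal N$ be the negligible set of Lemma~\ref{lem:generic}, and let $\theta'$ be nontrivial and fit on $O$. The objective $\theta$ is nontrivial because it switches. Let $G$ be the open set of beliefs in $\Delta^\circ$ at which none of the functions $F_{ab}$ and $F'_{ab}$, $a\neq b$, vanishes. By Lemma~\ref{lem:generic}(a), none of them vanishes on an open set, so $G$ is dense. On $G$ each objective has a unique, locally constant optimal action. The two actions agree on $G\cap O$.

\emph{Step 1: layers.} Take two disjoint open balls in $G$. Since $n\geq3$, some segment of a rational line joins them and avoids the finitely many points given by Lemma~\ref{lem:generic}(a) for $\theta$ and $\theta'$. Let $v$ be its rational direction. On this segment every $F_{ab}$ and $F'_{ab}$ has finitely many zeros, all simple.

By the implicit function theorem, in a thin tube of parallel segments the zero set of each function is a finite union of $C^2$ graphs over the cross-section, and its derivative in direction $v$ is nonzero on them. Two continuous functions on an open set either coincide or differ throughout some smaller ball. After replacing the cross-section by a smaller ball, we may therefore assume that any two of the graphs coincide or are disjoint. The graphs are patches, and they cut the tube into \emph{layers}. In each layer, each objective has a single optimal action. The first and last layers meet the two balls.

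\emph{Step 2: the discount factor and the kinks.} No action is optimal throughout $O$, so two different actions are optimal at points of $G\cap O$. Apply Step~1 to balls around such points. The tube lies in $O$ by convexity. There are adjacent layers in which the common optimal actions are some $a$ and $b\neq a$. On the patch between them, $F_{ab}$ and $F'_{ab}$ vanish and change sign in the same direction. Fix a point $x$ on this patch, and let $\lambda=\lambda(x)>0$.

By Lemma~\ref{lem:generic}(c) with $e=a$, the function $\gamma'V'-\lambda\gamma V$ has no kinks. But
\[
JV(x;v)=|\partial_vF_{ab}(x)|>0\qquad\text{and}\qquad JV'(x;v)=\lambda\,JV(x;v).
\]
Hence $\gamma'=\gamma$, and $U=V'-\lambda V$ has no kinks anywhere in $X$.

\emph{Step 3: the policies agree.} Suppose that the optimal actions differ at some point of $G$. Apply Step~1 to a ball where they agree and a ball where they differ. There are adjacent layers such that both objectives choose some $a$ in the first, while in the second $\theta$ chooses $b$ and $\theta'$ chooses $b'\neq b$.

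If $b=a$ or $b'=a$, exactly one of $V$ and $V'$ has a kink on the patch between the layers. This contradicts Step~2. Otherwise $a$, $b$ and $b'$ are distinct, and $F_{ab}$ and $F'_{ab'}$ vanish on the patch with nonzero derivatives. Apply Lemma~\ref{lem:generic}(c) with $e=b$, so that $\sigma=-1$ and $\sigma'=0$. It says that a nonzero multiple of $V$ has no kinks. Yet $V$ has a kink on the patch. The optimal actions therefore agree on all of $G$.

\emph{Step 4: the rewards.} By density and continuity, some action is optimal for both objectives at each point of $X$. So $U$ agrees at each point with one of the functions $x\cdot(r'_a-\lambda r_a)+\gamma P_aU(x)$. Lemma~\ref{lem:kinks}, applied to $U$ and to $-U$, shows that $U(x)=x\cdot\beta$ for some $\beta$.

An action in use for either objective is optimal on an open subset of $G$, so it is in use for both. On that subset, $x\cdot\beta=x\cdot(r'_a-\lambda r_a)+\gamma\,x\cdot T_a\beta$. This is \eqref{eq:equiv}.\qed

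\subsection*{Proof of Theorem~\ref{thm:stop}}

The hypotheses are symmetric in the two objectives, so assume that $\gamma'\geq\gamma$. Neither value function is linear. If one were, it would equal some final $Q_b$ on an open set and hence everywhere, contrary to (i).

\emph{Step 1: the stopping boundaries.} Fix a final action $b$, and let $F=Q_c-Q_b$. This function is convex and $C^2$ on $X$, and by (i) it takes both signs. The set where $b$ is optimal is a nonempty closed subset of the convex set $\{F\leq0\}\cap\Delta^\circ$. By (ii) it is also relatively open there, so the two sets are equal.

A convex function that is negative somewhere has a nonzero gradient at each of its zeros. Thus $\Gamma_b=\{F=0\}\cap\Delta^\circ$ is a nonempty hypersurface, on which exactly $b$ and $c$ are optimal. The function $F'=Q'_c-Q'_b$ vanishes there too, so $\nabla F'=\lambda(x)\nabla F$ on $\Gamma_b$, with $\lambda(x)\geq0$. Near $\Gamma_b$ we have $V=Q_b+F^+$ and $V'=Q'_b+(F')^+$. Hence $JV'(x;v)=\lambda(x)JV(x;v)$ on $\Gamma_b$. Away from the sets $\Gamma_b$, both value functions are $C^2$.

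\emph{Step 2: no $\Gamma_b$ lies in a hyperplane.} Suppose that one does. Then $P_cV$ is linear on a relatively open convex subset $S\subset X$ of a linear hyperplane. Let $g$ be normal to $ST_c$. It has at least two nonzero coordinates, because $ST_c\subset X$. By Fact~3, for all $y\in X$ and $z\in ST_c$, the function $V$ is affine near $y$ along the hyperplane with normal $g\circ z/y$.

If $g$ has three or more nonzero coordinates, two choices of $z$ give different hyperplanes. Then $V$ is affine near every $y$, and so is linear, which is false.

Otherwise $g$ is supported on two states, say $1$ and $2$. Then $V$ is affine in each $y_k$ with $k\geq3$. As in Lemma~\ref{lem:edges}, it is the sum of a function of $(y_1,y_2)$ and a linear function of the other coordinates. For each final action $b'$, the function $V-Q_{b'}$ has the same form and vanishes on an open set. It therefore depends only on $(y_1,y_2)$. This contradicts (iii).

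\emph{Step 3: the maximum principle.} Let $\lambda_*$ be the largest $\lambda\geq0$ for which $V'-\lambda V$ is convex. It exists because $V$ is convex and not linear. The function
\[
U=\gamma'V'-\lambda_*\gamma V=\gamma(V'-\lambda_*V)+(\gamma'-\gamma)V'
\]
is convex. Suppose that it is not linear.

For a final action $b$, the function $F^*=F'-\lambda_*F$ is $P_cU$ plus a linear function. It is therefore convex. It vanishes on $\Gamma_b$, so it is nonpositive on $\conv\Gamma_b$, which has nonempty interior by Step~2. If it vanished on that set, Fact~3 would make $U$ locally affine on $X$ and hence linear. So $F^*(x_0)<0$ at some $x_0\in\conv\Gamma_b$. For $x\in\Gamma_b$, convexity gives
\[
\bigl(\lambda(x)-\lambda_*\bigr)\,\nabla F(x)\cdot(x-x_0)=\nabla F^*(x)\cdot(x-x_0)\geq-F^*(x_0)>0 .
\]
Also $0\leq\nabla F(x)\cdot(x-x_0)\leq C$, because $F$ is convex and Lipschitz and $F(x_0)\leq0$. There are finitely many final actions, so some $\lambda>\lambda_*$ satisfies $\lambda(x)\geq\lambda$ on every $\Gamma_b$.

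By Step~1, all kinks of $V'-\lambda V$ are convex. At each point, this function agrees with one of the linear functions $Q'_b-\lambda Q_b$ or with
\[
\gamma P_c(V'-\lambda V)+(\gamma'-\gamma)P_cV'+x\cdot(r'_c-\lambda r_c).
\]
By Lemma~\ref{lem:kinks} it is convex, contrary to the choice of $\lambda_*$.

\emph{Step 4: conclusion.} So $U$ is linear, and each of its two convex summands is linear. Since $V'$ is not linear, $\gamma'=\gamma$ and $V'=\lambda_*V+x\cdot\beta$ with $\lambda_*>0$. Comparing action values on an open set where a given action is optimal yields \eqref{eq:equiv}.\qed

\subsection*{Proof of Proposition~\ref{prop:limits}}

Name the actions $a$, $b$ and $c$. Every objective below has all three in use, with $r_c=0$ and with the first coordinate of $r_a$ equal to one. Two such objectives are equivalent only if they are equal. Indeed, \eqref{eq:equiv} for $c$ forces $\beta=0$, and \eqref{eq:equiv} for $a$ then forces $\lambda=1$.

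\emph{Part (a).} Let $(r_a,r_b)$ range over a small neighborhood of $((1,-9),(-9,1))$, subject to the normalization. This leaves three free parameters. By Fact~1, the terms $\gamma P_aV$, $\gamma P_bV$ and $\gamma P_cV$ have sup norms and Lipschitz constants of order $\gamma$. Fix $\gamma$ small. As functions of $q_2$, $F_{ac}$ is then strictly decreasing with a zero near $1/10$, and $F_{bc}$ is strictly increasing with a zero near $9/10$. These two zeros determine all decisions and depend continuously on the parameters. By invariance of domain, no continuous map from an open subset of $\R^3$ to $\R^2$ is injective.

\emph{Part (b).} Set all rewards to zero in states $3,\dots,n$. The action values then depend only on $(x_1,x_2)$ and solve the two-state problem whose signals are the given ones restricted to states $1$ and $2$. Part (a) applies.

\emph{Parts (c) and (d).} Let $r_a=(1,-2,-9)$ and $r_b=s\,(-9,-2,1)$, with $s=1$ or $s=3$. In (c), the continuation term is the same for all actions. In (d), every posterior is near the uniform belief, where $q\cdot r_a$ and $q\cdot r_b$ are negative. So $V(q)=\max\{0,q\cdot r_a,q\cdot r_b\}$ solves \eqref{eq:bellman}, with every continuation term equal to zero. In both cases the decisions are the one-shot decisions of Section~\ref{sec:example}, which do not depend on $s$.\qed

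\subsection*{Proof of Proposition~\ref{prop:design}}

In (a) and (b), Theorem~\ref{thm:main} gives \eqref{eq:equiv}.

\emph{Part (a).} Posteriors average to the prior, so the term $x\cdot\beta$ contributes nothing to the value of an experiment.

\emph{Part (b).} Let $\hat V$ and $\hat Q_a$ be the principal's value function and action values in the new problem. For any signals, $P_a$ sends $x\cdot\beta$ to $x\cdot T_a\beta$. So $\lambda\hat V+x\cdot\beta$ solves the Bellman equation of $\theta'$, with action values $\lambda\hat Q_a+x\cdot\beta$.

\emph{Part (c).} The record determines the principal's beliefs. By Fact~2, each new belief has a conditional density that is bounded away from zero, so with probability one the beliefs visited are dense in $\Delta$. Every belief is then a limit of visited beliefs at which one and the same action was taken. By continuity, an objective under which all the recorded actions are optimal fits the principal's decisions on $\Delta^\circ$. The principal switches there because it is nontrivial, and Theorem~\ref{thm:main} applies.\qed

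\end{document}
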